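# Competitive analysis of the Piyavskii–Shubert algorithm with an exact Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of certifying an $\varepsilon$-maximizer of a function on $[0,1]^d$ that is Lipschitz for the Euclidean norm, when the known Lipschitz bound may be attained. Bouttier et al. (2020) bounded the cost of the Piyavskii–Shubert algorithm by a sum of packing numbers, and left lower bounds in this case open for $d\ge2$. We show that both the algorithm and the bound can exceed the optimal cost by a power of $1/\varepsilon$. The worst ratio is $\Theta(\varepsilon^{-1/2})$ for $d=2$ and $\Theta(\varepsilon^{-3/2})$ for $d=3$, and its exponent is $d-(1+o(1))\sqrt{2d}$ as $d\to\infty$. In every dimension, we also prove an optimal lower bound for functions whose maximizers contain a smooth manifold.

## 1. Introduction

Throughout the paper, $f$ is a black-box function on $\mathcal X=[0,1]^d$, with $d\ge2$, and $\|\cdot\|$ is the Euclidean norm. We compare the number of evaluations that the Piyavskii–Shubert algorithm needs to certify an accuracy $\varepsilon$ with the smallest number that suffices for the same function.

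### 1.1 Setting: certified optimization with no margin on the slope

We normalize the known Lipschitz bound to $1$. Let $\mathcal F$ be the set of all $1$-Lipschitz functions on $\mathcal X$, including those whose smallest Lipschitz constant $\mathrm{Lip}(f)$ equals $1$.

**Online learning protocol.** In round $i$, a deterministic algorithm queries $x_i\in\mathcal X$ and observes $f(x_i)$. It then outputs a recommendation $x_i^\star\in\mathcal X$ and a number $\xi_i$. It is *certified* if $\max f-f(x_i^\star)\le\xi_i$ for all $i$ and all $f\in\mathcal F$. We set
$$\sigma(A,f,\varepsilon)=\inf\{i:\xi_i\le\varepsilon\},\qquad \sigma^\star(f,\varepsilon)=\min_{A\text{ certified}}\sigma(A,f,\varepsilon).$$
As in [3, 12, 16], the minimizing algorithm may be tailored to $f$. Thus $\sigma^\star$ is the best possible $f$-dependent lower bound.

**The Piyavskii–Shubert algorithm.** This algorithm [13, 15], denoted PS, chooses $x_{i+1}$ as a maximizer of
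$$\widehat f_i(x)=\min_{j\le i}\{f(x_j)+\|x-x_j\|\}.$$
It recommends its best query so far and outputs $\xi_i=\max\widehat f_i-f(x_i^\star)$. Our results hold for every initial point and every tie-breaking rule.

Write $\Delta=\max f-f$ and $\mathcal X_r=\{\Delta\le r\}$. Let $\mathcal N(E,r)$ be the largest size of an *$r$-separated* subset of $E$, that is, one whose pairwise distances exceed $r$. Let $m_\varepsilon=\lceil\log_2(\sqrt d/\varepsilon)\rceil$, let $\varepsilon_l=2^{-l}\sqrt d$ for $l<m_\varepsilon$, and let $\varepsilon_{m_\varepsilon}=\varepsilon$. Bouttier et al. [5, Theorem 3.6] proved that
$$\sigma(\mathrm{PS},f,\varepsilon)\le S_{\mathrm C}(f,\varepsilon):=\mathcal N(\mathcal X_\varepsilon,\varepsilon)+\sum_{l=1}^{m_\varepsilon}\mathcal N\big(\mathcal X_{\varepsilon_{l-1}}\setminus\mathcal X_{\varepsilon_l},\varepsilon_l\big).\tag{1}$$

**Open questions.** In dimension one, PS is within a constant factor of optimal on every Lipschitz function [12]. In higher dimensions, (1) is optimal when $\mathrm{Lip}(f)<1$, up to a factor that diverges as $\mathrm{Lip}(f)\to1$ [3, 16]. The case $\mathrm{Lip}(f)=1$ is left open in [5, Section 3.3]. We ask how much can be lost there, by the algorithm and by its analysis. The relevant quantities are
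$$R^{\mathrm{PS}}_d(\varepsilon)=\sup_{f\in\mathcal F}\frac{\sigma(\mathrm{PS},f,\varepsilon)}{\sigma^\star(f,\varepsilon)}\quad\le\quad R_d(\varepsilon)=\sup_{f\in\mathcal F}\frac{S_{\mathrm C}(f,\varepsilon)}{\sigma^\star(f,\varepsilon)}.$$

### 1.2 Outline of the paper and main contributions

Define
$$\kappa_2=\frac12,\qquad \kappa_d=d+\frac32-\frac12\Big\lceil\sqrt{8(d+1)}\Big\rceil\quad(d\ge3).$$
For $d=2,\dots,9$, the values are $\frac12,\frac32,2,3,\frac72,\frac92,5,6$.

**Theorem 1.1.** *The following hold, with implicit constants depending only on $d$.*

1. *For every $d\ge2$, there is a function $f\in\mathcal F$ such that $\sigma(\mathrm{PS},f,\varepsilon)\gtrsim\varepsilon^{-\kappa_d}\sigma^\star(f,\varepsilon)$ for all $\varepsilon\le1/2$.*
2. *For $d\in\{2,3\}$, we have $R_d^{\mathrm{PS}}(\varepsilon)\asymp R_d(\varepsilon)\asymp\varepsilon^{-\kappa_d}$.*
3. *There is an absolute constant $C_0>0$ such that, for every $d\ge2$,*
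$$\varepsilon^{-(d-\sqrt{2d})}\lesssim R_d^{\mathrm{PS}}(\varepsilon)\le R_d(\varepsilon)\lesssim\varepsilon^{-\left(d-\sqrt{2d}+C_0d^{1/4}\sqrt{\ln d}\right)}.$$

Section 2 recalls that certificates are covers by balls. The contributions are then organized as follows.

- In Section 3.2 we prove that $\sigma^\star\gtrsim\varepsilon^{d-3/2}S_{\mathrm C}$ for every $f\in\mathcal F$.
- In Section 3.3 we show that an $n$-dimensional manifold of maximizers forces at least order $\varepsilon^{-\frac12\lceil n/(d+1-n)\rceil}$ evaluations.
- In Section 3.4 we construct functions attaining this bound for all $1\le n<d$, and we prove parts 1 and 2 of the theorem. For $d=3$, the example has $\sigma^\star\asymp\varepsilon^{-1/2}$, while PS needs order $\varepsilon^{-2}$ evaluations. We also deduce that $\kappa_d$ is the exact worst exponent, in every dimension, among functions with a sharp maximum along a smooth manifold.
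- In Section 4 we prove part 3 by an entropy argument, with no assumption on the shape of $f$.

We do not determine the exact exponent over all of $\mathcal F$ for a fixed $d\ge4$. Earlier work is discussed in Section 5. Standard facts and two technical proofs are in the appendix.

### 1.3 Recurring notation

We always take $\varepsilon\in(0,1/2]$. The closed ball with center $y$ and radius $r$ is $B(y,r)$, and $\mathrm{vol}$ is Lebesgue measure. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ unless stated otherwise. A subscript $f$ means that they may also depend on $f$.

## 2. Certificates and covers

An *$\varepsilon$-cover* of $f$ is a finite family of balls $B(y_i,r_i)$ covering $\mathcal X$, with distinct centers $y_i\in\mathcal X$ and radii $r_i=\Delta(y_i)+\varepsilon$. Let $K(f,\varepsilon)$ be the smallest size of such a family. It is non-increasing in $\varepsilon$. The next lemma is well known [9, 12, 16].

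**Lemma 2.1.** *For all $f\in\mathcal F$, we have $|\sigma^\star(f,\varepsilon)-K(f,\varepsilon)|\le1$. In particular, $\sigma^\star\asymp K$.*

*Proof.* Query a maximizer of $f$ and then the centers of an $\varepsilon$-cover, using the recommendation and certificate of PS. This is a certified algorithm, so $\sigma^\star\le K+1$.

Conversely, suppose that a certified algorithm outputs $\xi_\tau\le\varepsilon$ on $f$. Let $Y=\{x_1,\dots,x_\tau,x_\tau^\star\}$ and $g=\min_{y\in Y}\{f(y)+\|\cdot-y\|\}$. Then $g\in\mathcal F$ and $g=f$ on $Y$, so the first $\tau$ rounds on $g$ are the same. Hence $\max g\le g(x_\tau^\star)+\varepsilon\le\max f+\varepsilon$. This says that $Y$ is the set of centers of an $\varepsilon$-cover. ∎

Since $\Delta$ is $1$-Lipschitz, every ball of an $\varepsilon$-cover satisfies
$$r_i-\|x-y_i\|\le\Delta(x)+\varepsilon\le2\varepsilon\qquad\text{for all }x\in\mathcal X_\varepsilon.\tag{2}$$
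So near-optimal points are not deep inside any of the balls. Our task is to bound the volume of such points.

**Lemma 2.2.** *Let $\beta<d$ depend only on $d$. Suppose that $\mathrm{vol}(\mathcal X_\varepsilon)\lesssim K(f,\varepsilon)\,\varepsilon^\beta$ for all $f\in\mathcal F$ and all $\varepsilon$. Then $R_d(\varepsilon)\lesssim\varepsilon^{-(d-\beta)}$.*

*Proof.* A term of (1) with separation $\varepsilon_l$ is at most $\mathcal N(\mathcal X_{2\varepsilon_l},\varepsilon_l)$. The balls of radius $\varepsilon_l/2$ around the points of such a packing are disjoint. Each meets $\mathcal X$ in a subset of $\mathcal X_{3\varepsilon_l}$ of volume $\gtrsim\varepsilon_l^d$. The term is therefore $\lesssim K(f,\varepsilon)\,\varepsilon_l^{\beta-d}$, a bound that is trivial when $3\varepsilon_l>1/2$. Sum the geometric series and apply Lemma 2.1. ∎

Treating each ball separately in (2) gives $\beta=1$. To do better, we must use the fact that the balls also cover the points on the other side of each sphere.

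## 3. Lower bounds

We first express the covering property through power functions. We then prove two lower bounds and show that they are attained.

### 3.1 A useful lemma

Fix an $\varepsilon$-cover of size $K=K(f,\varepsilon)$. Its radii are at most $\bar r=\sqrt d+1$. Add all images of its balls under the group generated by the reflections in the facets of $\mathcal X$. The enlarged family is locally finite and covers $\mathbb R^d$. It still satisfies (2), because no image of $y_i$ is closer than $y_i$ to a point of $\mathcal X$.

For this family, define
$$\pi_i(x)=r_i^2-\|x-y_i\|^2,\qquad h=\max_i\pi_i,\qquad t=4\bar r\varepsilon.$$
The differences $\pi_i-\pi_j$ are affine. The covering property and (2) give
$$h\ge0\ \text{ on }\mathbb R^d,\qquad h\le t\ \text{ on }\mathcal X_\varepsilon.\tag{3}$$
Let $I$ index the balls whose centers are within $2\bar r$ of $\mathcal X$. Then $|I|\lesssim K$.

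**Lemma 3.1.** *For every $x\in\mathcal X$, there are $i_0,\dots,i_d\in I$ and a probability vector $(\lambda_0,\dots,\lambda_d)$ such that*
$$\sum_j\lambda_jy_{i_j}=x\qquad\text{and}\qquad\sum_j\lambda_j\pi_{i_j}(x)\ge0.$$

*Proof.* The function $\ell_i=\pi_i+\|\cdot-x\|^2$ is affine, with gradient $2(y_i-x)$. The convex function $\max_i\ell_i=h+\|\cdot-x\|^2$ is nonnegative and coercive. Let $w$ be a minimizer. Then $\|w-x\|^2\le h(x)\le\bar r^2$. Every index attaining the maximum at $w$ has $\pi_i(w)\ge0$, so it belongs to $I$.

By optimality of $w$ and Carathéodory's theorem, a convex combination of $d+1$ of these $\ell_i$ has zero gradient. This combination is a nonnegative constant. Evaluating it at $x$ gives the inequality. ∎

### 3.2 Low dimensions

The following bound holds for every $d\ge2$. We will see that it is sharp for $d=2$ and $d=3$.

**Theorem 3.2.** *For all $f\in\mathcal F$, we have $\sigma^\star(f,\varepsilon)\gtrsim\varepsilon^{d-3/2}\,S_{\mathrm C}(f,\varepsilon)$.*

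*Proof.* By Lemma 2.2, it suffices to show that $\mathrm{vol}(\mathcal X_\varepsilon)\lesssim K\varepsilon^{3/2}$. We use only the $K$ original balls. Their power cells
$$V_i=\{x\in\mathcal X:\pi_i(x)\ge\pi_j(x)\text{ for all }j\}$$
are convex polytopes that tile $\mathcal X$. Since the balls cover $\mathcal X$, we have $V_i\subset B(y_i,r_i)$.

Cells with $r_i\le4\varepsilon$ have total volume $\lesssim K\varepsilon^d$, and we discard them. For any other cell and any $x\in V_i\cap\mathcal X_\varepsilon$, inequality (2) gives
$$0\le\pi_i(x)\le4r_i\varepsilon\qquad\text{and}\qquad\|x-y_i\|\ge r_i/2.$$
So some coordinate $l$ of $x-y_i$ has absolute value at least $r_i/(2\sqrt d)$. Let $E_{i,l}$ be the set of $x\in V_i\cap\mathcal X_\varepsilon$ with this property.

Fix $l$, and slice $\mathcal X$ by the planes parallel to the $l$-th axis and one other fixed axis. In a slice that meets $E_{i,l}$, the $i$-th ball cuts out a disc with some center $c$ and radius $r\asymp r_i$. In this slice, $\pi_i=r^2-\|\cdot-c\|^2$.

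Take a point $x$ of $E_{i,l}$ in the slice. Let $v$ be a vertex of the polygon cut out by $V_i$ that maximizes $\langle\cdot,x-c\rangle$. Since $\langle v-x,x-c\rangle\ge0$,
$$\|v-x\|^2\le\|v-c\|^2-\|x-c\|^2\le\pi_i(x)\lesssim\varepsilon.$$
Also $0\le r-\|x-c\|\le\pi_i(x)/r\lesssim\varepsilon$. Thus $x$ lies in an annulus of width $O(\varepsilon)$, within $O(\sqrt\varepsilon)$ of $v$. Each vertex of each polygon therefore accounts for an area $O(\varepsilon^{3/2})$.

In almost every slice, the polygons of positive area tile a square. By Euler's formula, they have $O(K)$ vertices in total. Fubini's theorem gives $\sum_i\mathrm{vol}(E_{i,l})\lesssim K\varepsilon^{3/2}$, and we sum over $l$. ∎

### 3.3 Smooth sets of maximizers

When the maximizers contain a manifold, we obtain the optimal exponent in every dimension.

**Theorem 3.3.** *Let $1\le n\le d-1$, $k=d+1-n$ and $a=\lceil n/k\rceil$. If $f\in\mathcal F$ and $\mathcal X_0$ contains an $n$-dimensional $C^2$ submanifold, then*
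$$\sigma^\star(f,\varepsilon)\gtrsim_f\varepsilon^{-a/2}.$$

The idea is that $k$ balls suffice to surround a point of the manifold. Together they curve away from it in all $n$ tangent directions, so one of them does so in at least $a$ directions.

*Proof.* Choose orthonormal coordinates $\mathbb R^d=\mathbb R^n\times\mathbb R^{k-1}$ in which a piece of the manifold is the graph of a $C^2$ map $\psi$ on a closed ball $U\subset\mathbb R^n$. For $i\in I$, write $y_i=(y_i',y_i'')$ and $p_i(u)=-\pi_i(u,\psi(u))$. By (3), $p_i\ge-t$ on $U$. Moreover,
$$\nabla^2p_i=2\,\mathrm{Id}+2D\psi^{\top}D\psi+2\sum_{l=1}^{k-1}(\psi_l-y''_{i,l})\nabla^2\psi_l.\tag{4}$$
These Hessians are bounded and equicontinuous, uniformly over $i$ and over all covers. We shrink $U$, independently of $\varepsilon$, so that each varies by at most $1/k$ in operator norm on $U$.

Fix $u\in U$. Consider the polytope of probability vectors $\lambda$ on $I$ such that $\sum_i\lambda_iy_i''=\psi(u)$. By Lemma 3.1, the minimum of $\sum_i\lambda_ip_i(u)$ over it is at most $0$. The polytope is defined by nonnegativity and $k$ equalities, so some minimizer $\lambda$ has at most $k$ nonzero entries. By (4),
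$$\sum_i\lambda_i\nabla^2p_i(u)\succeq2\,\mathrm{Id}.\tag{5}$$

One of the summands in (5) has at least $a$ eigenvalues that are $\ge2/k$. Otherwise, each of these at most $k$ quadratic forms would be smaller than $2/k$ on the unit vectors of a subspace of codimension at most $a-1$. Since $k(a-1)<n$, these subspaces would share a unit vector, contradicting (5).

For this index $i$, boundedness of the Hessians gives $\lambda_i\gtrsim_f1$. Since all $p_j\ge-t$ and $\sum_j\lambda_jp_j(u)\le0$, we get $p_i(u)\le t/\lambda_i\le Ct$, with $C$ depending only on $f$. By the choice of $U$, there is also an $a$-dimensional subspace $W_i$ on which $\nabla^2p_i\succeq\mathrm{Id}/k$ throughout $U$.

Hence $U$ is covered by the sets $U_i=\{u\in U:p_i(u)\le Ct\}$, where $i$ ranges over the indices that admit such a subspace. If two points of $U_i$ differ by $w\in W_i$, strong convexity at their midpoint gives
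$$-t\le Ct-\|w\|^2/(8k).$$
So the slices of $U_i$ parallel to $W_i$ have diameter $\lesssim_f\sqrt t$, and $U_i$ has $n$-dimensional volume $\lesssim_ft^{a/2}$. It follows that $|I|\gtrsim_ft^{-a/2}$, and Lemma 2.1 concludes. ∎

### 3.4 Optimality

Our examples have the form $f=-\mathrm{dist}(\cdot,Z)$, where $Z$ is a smoothly embedded closed $n$-dimensional disc with $n\ge1$. The set $\mathcal X_r$ is then the $r$-neighborhood of $Z$, so $S_{\mathrm C}(f,\varepsilon)\asymp_f\varepsilon^{-n}$. We first give a condition under which PS really pays this price.

**Lemma 3.4.** *Suppose that every Euclidean sphere meets $Z$ in a set of zero $n$-dimensional measure. Then $\sigma(\mathrm{PS},f,\varepsilon)\gtrsim_f\varepsilon^{-n}$.*

*Proof.* Let $\mu$ be the normalized surface measure on $Z$, and let $\tau=\sigma(\mathrm{PS},f,\varepsilon)$. Since $\max f=0$, we have $\widehat f_\tau\le\varepsilon$. So the balls $B_i=B(x_i,\Delta(x_i)+\varepsilon)$, $i\le\tau$, cover $Z$.

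For $i<j$, we have $0\le\widehat f_{j-1}(x_j)\le\|x_j-x_i\|-\Delta(x_i)$, as in [5, Lemma 3.3]. Packing the $2\rho$-neighborhood of $Z$ then gives, for all $\rho>0$,
$$\#\{i:\rho<\Delta(x_i)\le2\rho\}\lesssim_f\rho^{-n}.\tag{6}$$

Let $\rho_0$ be as in Fact A.3. Suppose that $\Delta(x)\le\rho_0$, and let $x'$ be the point of $Z$ nearest to $x$. Then $\|z-x\|^2\ge\Delta(x)^2+\frac12\|z-x'\|^2$ for all $z\in Z$. Consequently,
$$\mu(B_i)\lesssim_f\big(\varepsilon(\Delta(x_i)+\varepsilon)\big)^{n/2}\qquad\text{whenever }\Delta(x_i)\le\rho_0.\tag{7}$$

We may assume that $\varepsilon$ is small. For a constant $\Lambda\ge1$, we split the queries into three groups.

*Queries with $\Lambda\varepsilon<\Delta(x_i)\le\rho_0$.* Apply (6) and (7) with $\rho=2^l\Lambda\varepsilon$. These balls have total mass $\lesssim_f\sum_{l\ge0}(2^l\Lambda)^{-n/2}$. We fix $\Lambda$ so that this mass is at most $1/3$.

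*Queries with $\Delta(x_i)>\rho_0$.* By (6), their number is bounded. We claim that $\sup_{x\in\mathcal X}\mu(B(x,\Delta(x)+\varepsilon))\to0$ as $\varepsilon\to0$. If not, compactness of $\mathcal X$ gives a point $x$ with $\mu(B(x,\Delta(x)))>0$. This ball meets $Z$ only on its boundary, which contradicts the assumption. So this group has mass at most $1/3$ for small $\varepsilon$.

*Queries with $\Delta(x_i)\le\Lambda\varepsilon$.* Their balls must carry mass at least $1/3$. By (7), each has mass $\lesssim_f\varepsilon^n$, so there are $\gtrsim_f\varepsilon^{-n}$ of them. ∎

The only property of the queries used here is (6), which says that few of them fall in each suboptimal layer. This is the property behind the upper bound (1), and it is also the cause of the loss. The covers below place almost all their centers at points with $\Delta\gtrsim1$, at spacing about $\sqrt\varepsilon$.

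**Theorem 3.5.** *Let $n$, $k$ and $a$ be as in Theorem 3.3. There is a smoothly embedded closed $n$-disc $Z\subset\mathcal X$ such that $f=-\mathrm{dist}(\cdot,Z)$ satisfies*
$$\sigma^\star(f,\varepsilon)\asymp\varepsilon^{-a/2}\qquad\text{and}\qquad S_{\mathrm C}(f,\varepsilon)\asymp\varepsilon^{-n}.$$
*If $k\le n$ or $d=2$, it can be chosen so that also $\sigma(\mathrm{PS},f,\varepsilon)\asymp\varepsilon^{-n}$.*

We take for $Z$ a piece of the stereographic image of a product of $k$ spheres. For $d=3$ and $n=2$, this is a piece of a Dupin cyclide.

*Proof.* We may work in a cube of any fixed size, since rescaling changes $\varepsilon$ only by a constant factor. We use $[-\sqrt k,\sqrt k]^d$.

*Construction.* Write $n=a_1+\dots+a_k$ with each $a_j\in\{\lfloor n/k\rfloor,a\}$. Split $\mathbb R^{d+1}$ into orthogonal subspaces $F_1,\dots,F_k$ with $\dim F_j=a_j+1$, and write $u_j$ for the component of $u$ in $F_j$. Let $c=k^{-1/2}$ and
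$$T=\{u\in\mathbb R^{d+1}:\|u_j\|=c\text{ for all }j\}.$$
This is an $n$-dimensional submanifold of the unit sphere. Fix $u^0\in T$, identify $\mathbb R^d$ with $(u^0)^\perp$, and let
$$u(x)=\frac{2x+(1-\|x\|^2)u^0}{1+\|x\|^2}$$
be the inverse stereographic projection. Choose $\eta\in(0,1/2]$ such that $\langle u_j(x),u^0\rangle>0$ for all $j$ whenever $\|x\|\le2\eta$. Let $Z$ be a smoothly embedded closed $n$-disc in $u^{-1}(T)\cap B(0,\eta)$.

For a unit vector $w\in F_j$ with $\theta:=\langle w,u^0\rangle\ge0$, set
$$y_w=\frac{w-\theta u^0}{c+\theta},\qquad r_w=\frac{\sqrt{1-c^2}}{c+\theta}.$$
Since $0\le\theta\le c$, we have $\|y_w\|\le\sqrt k$ and $r_w\ge1/2$. Expanding both sides shows that
$$r_w^2-\|x-y_w\|^2=\frac{1+\|x\|^2}{c+\theta}\big(\langle u(x),w\rangle-c\big).\tag{8}$$
The right-hand side is nonpositive on $Z$. Hence $\Delta(y_w)\ge r_w$.

*A small cover.* For each $j$, the admissible vectors $w\in F_j$ form a hemisphere of dimension $a_j$. Take a $\sqrt\varepsilon$-net of each hemisphere. This gives $O(\varepsilon^{-a/2})$ centers $y_w$.

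Let $\|x\|\le2\eta$. Since $u(x)$ is a unit vector, some $j$ has $\|u_j(x)\|\ge c$. Choose a net point $w$ within $\sqrt\varepsilon$ of $u_j(x)/\|u_j(x)\|$. Then $\langle u(x),w\rangle\ge c(1-\varepsilon/2)$, and (8) gives
$$\|x-y_w\|\le\sqrt{r_w^2+\varepsilon}\le r_w+\varepsilon\le\Delta(y_w)+\varepsilon.$$
On the rest of the cube we have $\Delta\ge\eta$, so an $\eta$-net of that region completes the cover. Thus $K(f,\varepsilon)\lesssim\varepsilon^{-a/2}$. Lemma 2.1 and Theorem 3.3 give $\sigma^\star\asymp\varepsilon^{-a/2}$.

*The cost of PS.* If $k\le n$, then every $a_j\ge1$. So $T$ is a connected real-analytic manifold that lies in no affine hyperplane, and every hyperplane meets it in a null set. The map $u$ sends spheres into hyperplanes, so Lemma 3.4 applies. The matching upper bound is (1).

For $d=2$, we use instead $Z=[-1,1]\times\{0\}$ in $[-2,2]^2$, to which Lemma 3.4 also applies. Take the centers $(s,\pm1)$, with $s$ in a $\sqrt\varepsilon$-net of $[-2,2]$. They have $\Delta\ge1$, so their balls cover $[-2,2]\times[-1,1]$. A bounded number of further balls covers the rest. ∎

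**Corollary 3.6.** *Let $f\in\mathcal F$. Suppose that $\mathcal X_0$ is a compact $C^2$ submanifold of dimension between $1$ and $d-1$, possibly with boundary, and that $\Delta\gtrsim_f\mathrm{dist}(\cdot,\mathcal X_0)$. Then*
$$\sigma(\mathrm{PS},f,\varepsilon)\le S_{\mathrm C}(f,\varepsilon)\lesssim_f\varepsilon^{-\kappa_d}\sigma^\star(f,\varepsilon).$$
*For every $d\ge2$, there is such a function for which these three quantities have the same order.*

*Proof.* If $\mathcal X_0$ has dimension $n$, then $S_{\mathrm C}\lesssim_f\varepsilon^{-n}$. By Theorems 3.3 and 3.5, it remains to maximize $n-a/2$, and to check for $d\ge3$ that the maximum is attained with $k\le n$. For $d=2$, the only value is $1/2$.

Let $d\ge3$, $D=d+1$ and $q=\lceil\sqrt{8D}\rceil\ge6$. We have
$$n-\frac a2=d+\frac32-\frac12\big(2k+\lceil D/k\rceil\big),$$
and $2k+\lceil D/k\rceil\ge q$ by the AM–GM inequality.

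Now take $k=\lfloor(q+2)/4\rfloor\ge2$. Then $8k(q-2k)=q^2-(q-4k)^2\ge8D-4$. By integrality, $k(q-2k)\ge D$, so $2k+\lceil D/k\rceil=q$. Finally, $k\le n$ is equivalent to $k\le D/2$. This holds for $D=4$, where $k=2$. For $D\ge5$, it follows from $k<(\sqrt{8D}+3)/4\le D/2$. ∎

This proves part 1 of Theorem 1.1. Part 2 follows from Theorem 3.2, because $\kappa_d=d-3/2$ for $d\in\{2,3\}$. Since $\kappa_d\ge d-\sqrt{2d}$, we also obtain the first inequality of part 3.

The examples also constrain lower bounds for $\mathrm{Lip}(f)<1$. For $\lambda=1-\varepsilon/(2\sqrt d)$, we have $K(\lambda f,\varepsilon)\le K(f,\varepsilon/2)$, while $S_{\mathrm C}(\lambda f,\varepsilon)\gtrsim\varepsilon^{-n}$. So if $\sigma^\star\ge c(\lambda)S_{\mathrm C}$ holds for all $\lambda$-Lipschitz functions and all accuracies, then $c(\lambda)\lesssim(1-\lambda)^{\kappa_d}$ as $\lambda\to1$.

## 4. High dimensions

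For a general Lipschitz function, the near-optimal set may have different dimensions at different scales. The number of balls needed to surround a point may change with the scale too. We show that this freedom does not affect the term $\sqrt{2d}$.

### 4.1 Useful lemmas

We keep the notation of Section 3.1. Put $Z=\mathcal X_\varepsilon$ and $\delta=\sqrt t$, and assume that $\delta<1/(d+1)$. The functions
$$e_i=h-\pi_i$$
are convex and nonnegative, and their pairwise differences are affine. For $i\in I$, they are $O(1)$ on $\mathcal X$.

For each $x\in Z$, fix indices $i_j$ and weights $\lambda_j$ as in Lemma 3.1. Set
$$g_j=\lambda_j(y_{i_j}-x),\qquad G_j=(\lambda_j,-2g_j)\in\mathbb R^{1+d}.$$
Then $\sum_jg_j=0$, $\sum_jG_j=(1,0)$ and $\sum_j\lambda_je_{i_j}(x)\le t$. Expanding the squares gives
$$e_i(x+v)=e_i(x)+h(x+v)-h(x)+\|v\|^2-2\langle y_i-x,v\rangle.$$
By (3), it follows that
$$\big|\lambda_je_{i_j}(x+v)-\langle G_j,(\|v\|^2,v)\rangle\big|\le2t\qquad\text{whenever }x+v\in Z.\tag{9}$$

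Order the terms greedily, so that $G_j$ is the farthest among $G_j,\dots,G_d$ from the span of $G_0,\dots,G_{j-1}$. Let $\eta_j$ be this distance, and put $\eta_{d+1}=0$. Then $\eta_0\asymp1$, and the sequence $(\eta_j)$ is non-increasing. Define
$$\rho_j(x)=\max\{\delta,\min\{\eta_j,1\}\},\qquad J(x)=\prod_{j=1}^d\rho_j(x).$$
The first lemma says that these numbers control the volume of $Z$, and that the first $k$ balls locate $x$ up to a distance $\rho_k(x)$.

**Lemma 4.1.**

*(a) For every $x\in Z$, we have $\mathrm{vol}(Z\cap B(x,2\delta))\lesssim\delta^{2d}/J(x)$.*

*(b) If $P\subset Z$ is $2\delta$-separated, then $\sum_{x\in P}J(x)\lesssim1$.*

*(c) Let $x,x'\in Z$ and $1\le k\le d+1$. If the indices and weights of $x$ satisfy $\lambda_je_{i_j}(x')\lesssim t$ for all $j<k$, then $\|x'-x\|\lesssim\rho_k(x)$.*

The second lemma says that there are few essentially different sublevel sets of a given volume.

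**Lemma 4.2.** *Let $\mathcal Q$ be a finite family of continuous nonnegative convex functions on $\mathcal X$ with affine pairwise differences, and let $V>0$. Suppose that each $q\in\mathcal Q$ satisfies $\min q\le1/2$ and $\mathrm{vol}\{q\le1\}\in[V,2V]$. Then one can assign to each $q$ a convex body $D(q)\subset\mathcal X$, using $O(1/V)$ distinct bodies in all, so that*
$$\{q\le1\}\subset D(q),\qquad q\lesssim1\text{ on }D(q),\qquad\mathrm{vol}\,D(q)\lesssim V.$$

Both lemmas are proved in Appendix B.

### 4.2 Lower bound

**Theorem 4.3.** *There is an absolute constant $C_0>0$ such that, for all $d\ge2$ and $f\in\mathcal F$,*
$$\sigma^\star(f,\varepsilon)\gtrsim\varepsilon^{\,d-\sqrt{2d}+C_0d^{1/4}\sqrt{\ln d}}\;S_{\mathrm C}(f,\varepsilon).$$

We locate a random point of $Z$ by revealing its balls in order. Each ball carries at most $\log_2|I|$ bits. The main step shows that a group of balls needed only at fine scales must still spend a proportional share of its bits on coarse scales, where they add nothing new.

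*Proof.* In this proof, $\log$ and the Shannon entropy $H$ are taken in base $1/\delta$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\delta$, for fixed $d$, uniformly in $f$. Write
$$\mathrm{vol}(Z)=\delta^{\omega},\qquad K=\delta^{-\nu},$$
so that $\mathrm{vol}(Z)=K\delta^{\omega+\nu}$. By Lemma 2.2, it suffices to show, for all $\delta$ below a threshold depending on $d$, that
$$\omega+\nu\ge\sqrt{8d}-2C_0d^{1/4}\sqrt{\ln d}.\tag{10}$$
We may assume that $\omega+\nu\le\sqrt{8d}$.

*Step 1: passing to a homogeneous subset.* Partition $\mathcal X$ into $M\lesssim\delta^{-d}$ cubes of diameter at most $\delta$. Discard the cubes in which $Z$ has volume less than $\mathrm{vol}(Z)/(2M)$. At least half of the volume of $Z$ remains, and every remaining point $x$ satisfies
$$\mathrm{vol}(Z\cap B(x,\delta))\gtrsim\delta^{d+\omega}.\tag{11}$$

For such a point, let $\bar\lambda_j$ be the smallest integer power of $2$ that is at least $\max\{\lambda_j,t\}$. For nonempty $S\subset\{0,\dots,d\}$, define on $\mathcal X$ the function
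$$q_S^x=\frac1{C_1t}\sum_{j\in S}\bar\lambda_je_{i_j}.$$
Summing (9) over $j$ gives $\sum_j\lambda_je_{i_j}\lesssim t$ on $Z\cap B(x,\delta)$. Since $\bar\lambda_j\le2\lambda_j+2t$, we can fix $C_1=C_1(d)$ so that $q_S^x\le1/2$ on $Z\cap B(x,\delta)$. By (11), $\delta^{d+\omega}\lesssim\mathrm{vol}\{q_S^x\le1\}\le1$.

Classify the points by the values $\bar\lambda_j$, and by the dyadic ranges of the numbers $\rho_j(x)$ and $\mathrm{vol}\{q_S^x\le1\}$. The number of classes is polylogarithmic in $1/\delta$. So some class $E$ has outer measure at least $\delta^{\omega+o(1)}$. On $E$, the weights $\bar\lambda_j$ are constant, and
$$\rho_j(x)\asymp\delta^{s_j},\qquad\mathrm{vol}\{q_S^x\le1\}\in[V_S,2V_S],$$
for some numbers $V_S$ and $0=s_0\le s_1\le\dots\le s_{d+1}=1$.

Let $P$ be a maximal $2\delta$-separated subset of $E$. Write
$$|P|=\delta^{-(d-\gamma)},\qquad m=\sum_{j=1}^d(1-s_j).$$
Then $J\asymp\delta^{d-m}$ on $P$. Lemma 4.1(b) gives $\gamma\ge m-o(1)$. The balls $B(x,2\delta)$, $x\in P$, cover $E$, so Lemma 4.1(a) gives $\omega\ge\gamma+m-o(1)$. Hence
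$$m\le\omega/2+o(1),\qquad\gamma\le\omega+o(1).\tag{12}$$

From now on, $x$ is a uniformly random point of $P$. For $s\in[0,1]$, let $Q_s$ be the cell containing $x$ in a fixed grid of mesh $\delta^s$. A cell contains $O(\delta^{-d(1-s)})$ points of $P$. By (12),
$$H(Q_s)\ge ds-\omega-o(1).\tag{13}$$

*Step 2: the information carried by a group of balls.* Fix $S$. Since the weights $\bar\lambda_j$ are constant on $P$, the functions $q_S^x$ have affine pairwise differences. Apply Lemma 4.2 to them, and let $Y_S=D(q_S^x)$. This random convex body is a function of $(i_j)_{j\in S}$ and takes $O(1/V_S)$ values. Therefore
$$H(Y_S)\le\min\{|S|\nu,\ \log(1/V_S)\}+o(1).\tag{14}$$

Let $\ell_1,\dots,\ell_d\lesssim1$ be the semi-axes of the John ellipsoid of $Y_S$ (Fact A.1). Then $\prod_l\ell_l\lesssim V_S$. The body $Y_S$ contains $Z\cap B(x,\delta)$, so (11) gives $\prod_l\min\{\ell_l,\delta\}\gtrsim\delta^{d+\omega}$. Dividing these two bounds,
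$$\prod_l\max\{1,\ell_l/\delta\}\lesssim V_S\,\delta^{-d-\omega}.$$
Since $\ell_l\lesssim\ell_l^{\,s}$, the number of cells of mesh $\delta^s$ that meet $Y_S$ is
$$\lesssim\prod_l\max\{1,\ell_l/\delta^s\}\lesssim\prod_l\max\{1,\ell_l/\delta\}^s\lesssim\big(V_S\,\delta^{-d-\omega}\big)^s.$$
As $x\in Y_S$, this bound and (14) give
$$H(Q_s\mid Y_S)\le s\big(d+\omega-H(Y_S)\big)+o(1).$$
Using (13) and then (14), we obtain
$$
\begin{aligned}
H(Y_S\mid Q_s)&=H(Y_S)+H(Q_s\mid Y_S)-H(Q_s)\\
&\le(1-s)H(Y_S)+2\omega+o(1)\\
&\le(1-s)|S|\nu+2\omega+o(1).
\end{aligned}\tag{15}
$$
The error $2\omega$ is paid once per group, whatever its size.

*Step 3: summing over groups.* Let $\alpha=d^{-1/4}\sqrt{\ln d}\le1$. Let $k\le d+1$ be the first index with $1-s_k<1/d$. Split $\{0,\dots,k-1\}$ into consecutive intervals $S_1,\dots,S_b$, on each of which $1-s_j$ varies by a factor of at most $1+\alpha$. This can be done with $b\le1+2\alpha^{-1}\ln d$. Put $k_l=\min S_l$ and $k_{b+1}=k$.

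Suppose that $x,x'\in P$ give the same values of $Y_{S_1},\dots,Y_{S_{l-1}}$. Then $x'$ belongs to these bodies, so Lemma 4.2 gives $q^x_{S_r}(x')\lesssim1$ for all $r<l$. By Lemma 4.1(c), $\|x'-x\|\lesssim\delta^{s_{k_l}}$. For $l=1$ this is trivial. Thus
$$H\big(Q_{s_{k_l}}\mid Y_{S_1},\dots,Y_{S_{l-1}}\big)=o(1)\qquad(1\le l\le b+1).$$
Combining this with (13), the chain rule and (15),
$$
\begin{aligned}
d-1-\omega&\le H(Q_{s_k})+o(1)\\
&\le\sum_{l=1}^bH\big(Y_{S_l}\mid Y_{S_1},\dots,Y_{S_{l-1}}\big)+o(1)\\
&\le\sum_{l=1}^bH\big(Y_{S_l}\mid Q_{s_{k_l}}\big)+o(1)\\
&\le(1+\alpha)(m+1)\nu+2b\omega+o(1).
\end{aligned}
$$

By (12) and the AM–GM inequality,
$$(m+1)\nu\le\tfrac12(\omega+2)\nu+o(1)\le\tfrac18(\omega+\nu+2)^2+o(1).$$
Moreover, $\omega\le\sqrt{8d}$ and $b\le1+2\alpha\sqrt d$. For small $\delta$, we conclude that
$$(\omega+\nu+2)^2\ge8d(1-C\alpha),$$
with $C$ an absolute constant. Hence $\omega+\nu+2\ge\sqrt{8d}\,(1-C\alpha)$, which gives (10). ∎

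This completes the proof of Theorem 1.1.

## 5. Related works

**Known bounds for the Piyavskii–Shubert algorithm.** In dimension one, Danilin [6] and Hansen, Jaumard and Lu [12] compared the algorithm with a best cover. The latter authors proved the bound $4n_B+1$, where $n_B$ is the size of that cover. Bouttier et al. [5] proved (1) in every dimension. Theorem 1.1 shows that the comparison of [12] fails polynomially for $d\ge2$, from every initial point.

**Known instance-dependent lower bounds.** For $\mathrm{Lip}(f)=\lambda<1$, Bachoc, Cesari and Gerchinovitz [3] matched (1) up to a logarithm and a factor of order $(1-\lambda)^{-d}$. Zhao [16] removed the logarithm and obtained the order $(1-\lambda)^{-(d-1)}$, which is sharp for the supremum norm. The same paper shows that a margin on the slope near the maximizers suffices for small $\varepsilon$. Our lower bounds assume no margin.

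For $\lambda=1$, the example $f=\|\cdot\|$ of [3] has $S_{\mathrm C}/\sigma^\star\gtrsim\varepsilon^{-(d-1)}$. It requires the domain to be a ball of the norm, and PS started at the center certifies it in two queries. The exponent $d-1$ is also what one gets by treating each ball of a cover separately, as in [16]. Theorems 3.2 and 4.3 improve it on the Euclidean cube by using the interaction between the balls.

**Geometric ingredients.** Certification by covers goes back to Evtushenko [9], and the cells of Section 3.2 form a power diagram [2]. Placing points on spheres in orthogonal subspaces is Lenz's construction for repeated distances. Edelsbrunner and Pach [8] used it, along with linked circles in $\mathbb R^3$, to build unions of balls with many holes. Theorem 3.5 combines this idea with $\sqrt\varepsilon$-nets, as in Dudley's approximation of convex bodies [7].

Lemma 4.2 is a form of the Macbeath-region packing argument [4, 10]. Parts (a) and (b) of Lemma 4.1 are analogues of the volume-sensitive cap count of Arya, Arya, da Fonseca and Mount [1]. Those counts do not involve the number of facets, which corresponds here to the number of balls. That dependence comes from the entropy inequality (15).

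## Appendix A. Standard geometric facts

**Fact A.1** (John; see [14]). For every convex body $C\subset\mathbb R^d$, there are a point $o$ and an origin-centered ellipsoid $\mathcal E$ such that $o+\mathcal E\subset C\subset o+d\mathcal E$.

**Fact A.2** (Blaschke–Santaló; see [14]). If $W\subset\mathbb R^d$ is an origin-symmetric convex body and $W^\circ$ is its polar, then $\mathrm{vol}(W)\,\mathrm{vol}(W^\circ)\lesssim1$.

**Fact A.3** (positive reach; see [11, Section 4]). Let $Z$ be a compact smooth submanifold, possibly with boundary. There is $\rho_0>0$ such that every $x$ within distance $\rho_0$ of $Z$ has a unique nearest point $x'\in Z$, and $\langle x-x',z-x'\rangle\le\frac14\|z-x'\|^2$ for all $z\in Z$.

## Appendix B. Missing proofs of Section 4.1

*Proof of Lemma 4.1.* For $x\in Z$, let
$$W_x=\mathrm{conv}\{g_0,\dots,g_d\},\qquad\widetilde W_x=\mathrm{conv}\{\pm g_0,\dots,\pm g_d\}+B(0,\delta).$$
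Since $\sum_jg_j=0$, we have $0\in W_x$ and $-g_j\in dW_x$. Hence $\widetilde W_x\subset d\,(W_x+B(0,\delta))$.

We first show that $\mathrm{vol}(\widetilde W_x)\gtrsim J(x)$. Let $l$ be the last index with $\eta_l\ge\delta$. It exists because $\eta_0\ge1/(d+1)$. Consider the $\delta$-neighborhood of $\mathrm{conv}\{\pm G_0,\dots,\pm G_l\}$ in $\mathbb R^{d+1}$. Its volume is $\gtrsim\eta_0\cdots\eta_l\,\delta^{d-l}\asymp J(x)$. It is contained in $[-2,2]\times2\widetilde W_x$, which proves the claim.

Next, (9) and $e_i\ge0$ give
$$\langle w,v\rangle\le\tfrac12\|v\|^2+t\qquad\text{whenever }w\in W_x\text{ and }x+v\in Z.\tag{16}$$

(a) Suppose that $x+v\in Z$ and $\|v\|\le2\delta$. By (16), $\langle w,v\rangle\lesssim t$ for all $w\in\widetilde W_x$. So $v$ lies in $O(t)\,\widetilde W_x^\circ$. By Fact A.2, this set has volume $\lesssim t^d/J(x)$.

(b) Let $x\ne x'$ be points of $P$, and put $v=x'-x$. For $w\in W_x$ and $w'\in W_{x'}$, applying (16) at both points gives
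$$\big\langle(x'+w'/2)-(x+w/2),\,v\big\rangle\ge\tfrac12\|v\|^2-t\ge\tfrac14\|v\|^2.$$
So $x+W_x/2$ and $x'+W_{x'}/2$ are more than $\delta/2$ apart. The sets $x+\frac14(W_x+B(0,\delta))$, $x\in P$, are therefore disjoint. They lie in a bounded region and have volumes $\gtrsim J(x)$.

(c) Apply Gram–Schmidt to those among $G_0,\dots,G_{k-1}$ that have $\eta_j>0$, and call the resulting orthonormal vectors $u_0,u_1,\dots$. By the greedy order,
$$\langle G_l,u_l\rangle=\eta_l,\qquad|\langle G_j,u_l\rangle|\le\eta_l\ \ (j>l),\qquad\langle G_j,u_l\rangle=0\ \ (j<l).$$
Write the orthogonal projection of $(1,0)=\sum_jG_j$ on the span of these vectors as $\sum_{j<k}\mu_jG_j$, with $\mu_j=0$ when $\eta_j=0$. Taking the inner product with $u_l$ gives $|\mu_l|\le d+1+\sum_{j>l}|\mu_j|$. So all $|\mu_j|\lesssim1$. Every $G_j$ is within $\eta_k$ of this span, and hence
$$(1,0)=\sum_{j<k}\mu_jG_j+R,\qquad\|R\|\lesssim\eta_k.$$
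Let $v=x'-x$, and take the inner product with $(\|v\|^2,v)$, which has norm $\lesssim\|v\|$. By (9) and the assumption, $\|v\|^2\lesssim t+\eta_k\|v\|$. Thus $\|v\|\lesssim\delta+\eta_k\lesssim\rho_k(x)$. ∎

*Proof of Lemma 4.2.* Let $C_q=\{q\le1\}$, and take $o_q$ and $\mathcal E_q$ from Fact A.1. Choose a maximal subfamily of $\mathcal Q$ for which the ellipsoids $o_q+\mathcal E_q/2$ are pairwise disjoint. These ellipsoids lie in $\mathcal X$ and have volume $\gtrsim V$, so the subfamily has $O(1/V)$ members.

Given $q\in\mathcal Q$, choose a member $\tilde q$ whose ellipsoid meets that of $q$, say at $w$. Set
$$D(q)=\{\tilde q\le4d+4\}.$$

The affine function $\tilde q-q$ is at most $1$ at $w$. It is at least $-1$ on $C_q$, which contains $w+\mathcal E_q/2$. Its linear part is therefore bounded by $4$ in absolute value on $\mathcal E_q$. Since $C_q\subset w+(d+\frac12)\mathcal E_q$, we get $\tilde q-q\le4d+3$ on $C_q$. Hence $C_q\subset D(q)$. Exchanging the roles of $q$ and $\tilde q$ gives $|q-\tilde q|\le4d+3$ on $C_{\tilde q}$.

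Finally, take $z$ with $\tilde q(z)\le1/2$. Convexity of $\tilde q$ gives
$$D(q)\subset z+(8d+8)(C_{\tilde q}-z).$$
So $\mathrm{vol}\,D(q)\lesssim V$. The same inclusion shows that the affine function $q-\tilde q$ is $O(1)$ on $D(q)$, and therefore $q\lesssim1$ there. ∎
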